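# EXACT RECOVERY OF ARBITRARILY LARGE SPARSE PERTURBATIONS IN LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a sparse structured perturbation of an overdetermined linear system can be recovered exactly, together with the unknown solution, however large its entries are. Pilanci and Arikan proved approximate recovery for this problem, provided that the Least Squares solution is already accurate. We remove that requirement by imposing a spectral constraint on the corrected matrix. Under an incoherence condition, we then prove that alternating between two convex programs converges geometrically to the true pair from every feasible starting point, and is stable under noise. For a random $m\times n$ coefficient matrix, the condition holds for any fixed structure with $N$ elements once $m\ge C(n+k\log(eN/k))$, where $k$ is the sparsity. The restricted isometry hypothesis used when the solution is known then suffices when it is unknown. For Gaussian Toeplitz systems, a constant fraction of the diagonals can be corrected.

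***Index Terms*—** Compressed Sensing, Structured Total Least Squares, Structured Perturbations, Alternating Minimization, Toeplitz Matrices

## I. INTRODUCTION

Deconvolution and system identification lead to overdetermined equations $A_0x_0=y_0$ in which both sides are measured with error. Total Least Squares handles errors that are small and dense [1]. Sparse errors of any size can be removed exactly by linear programming if they affect only $y_0$ [2].

Pilanci and Arikan [3] studied sparse structured errors that also affect $A_0$. When $x_0$ is known, they obtained exact recovery under a restricted isometry condition. When $x_0$ is unknown, their main result [3, Theorem 2.4] replaces it by the Least Squares solution and applies the perturbation analysis of [4]. This requires a relative error $\nu<0.095/k$ in the resulting dictionary. The error bound is proportional to the residual of the perturbed system, so it does not vanish on noiseless data. Exact recovery was observed numerically for random Toeplitz matrices, but was not proved.

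Other work treats neighboring bilinear models. The efficient algorithm of [5] is guaranteed to reach a stationary point. The guarantees of [6] concern bounded errors along one known direction per column. Lifting [7] assumes a random bilinear map and about $kn$ measurements. Sparse power factorization [8] needs about $k+n$ measurements, up to a logarithm, if the bilinear map is Gaussian and the sparse factor has a dominant entry. Robust regression as in [9] allows arbitrary errors in the matrix, provided that most rows are clean. The Toeplitz analysis of [10] allows errors in the output only.

We improve [3, Theorem 2.4] in two steps. Theorem 2.2 contains it and gives stable recovery for every $\nu$. Theorem 3.1, our main result, gives exact recovery under an additional incoherence condition that does not involve the size of the perturbation. Section IV verifies this condition for random matrices with arbitrary deterministic structures, and for Toeplitz matrices. To our knowledge, no earlier efficient method has such a guarantee in the model of [3].

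## II. SPARSE PERTURBATION THEORY

Let $A_0\in\mathbb R^{m\times n}$ have full column rank. We observe

$$A=A_0+\sum_{i=1}^N A_ip_i,\qquad y=A_0x_0+w+\sum_{i=1}^N y_ip_i, \tag{1}$$

where the structure $(A_i,y_i)_{i\le N}$ is known and $w$ is noise. The model of [3] has $w=0$ and a $k$-sparse $p$. Unmarked norms are Euclidean or spectral. Put

$$A(q)=A-\sum_iA_iq_i,\qquad r(x,q)=A(q)x-y+\sum_iy_iq_i,$$

$$\Phi(x)=\big[A_1x-y_1\,\big|\cdots\big|\,A_Nx-y_N\big],\qquad \Phi_0=\Phi(x_0).$$

For a candidate pair $(x,q)$ we always write $d=x-x_0$ and $h=q-p$. Then (1) gives

$$r(x,q)=A_0d-\Phi(x)h-w,\qquad A(q)d=A_0d-\Phi(x)h+\Phi_0h. \tag{2}$$

Fix $1\le k\le N$, let $S$ index the $k$ largest entries of $p$ in modulus, and set

$$\sigma=\frac{\|p_{S^c}\|_1}{\sqrt k},\qquad D=\frac{\|q\|_1-\|p\|_1}{\sqrt k},\qquad \|h\|_\star=\|h\|+\frac{2\|h\|_1}{\sqrt k}.$$

**Case I: $x_0$ is known.** We first record the standard property that makes Basis Pursuit succeed. The restricted isometry constant $\delta_s$ is the least $\delta$ with $|\,\|\Phi_0h\|^2-\|h\|^2|\le\delta\|h\|^2$ for all $s$-sparse $h$.

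*Definition 1:* For $L\ge16$, the matrix $\Phi_0$ is *$L$-stable* if for all $p,q$,

$$\|h\|_\star\le L\big(\|\Phi_0h\|+D_++\sigma\big). \tag{3}$$

*Lemma 2.1:* Suppose that $0\le\rho<1$, $\tau\ge1$, and

$$\|h_T\|\le\rho\|h_{T^c}\|_1/\sqrt k+\tau\|\Phi_0h\|\quad\text{for all }h\text{ and }|T|\le k. \tag{4}$$

Then $\Phi_0$ is $L$-stable with $L=16\tau/(1-\rho)$.

*Proof:* The triangle inequality gives $\|h_{S^c}\|_1\le\|h_S\|_1+\sqrt k(D+2\sigma)$. By (4), $\|h_S\|_1\le\rho\|h_{S^c}\|_1+\tau\sqrt k\|\Phi_0h\|$. Together these yield

$$\frac{\|h\|_1}{\sqrt k}\le\frac{2}{1-\rho}\big(D_++2\sigma+\tau\|\Phi_0h\|\big). \tag{5}$$

If $T$ indexes the $k$ largest entries of $h$, then $\|h_{T^c}\|\le\|h\|_1/\sqrt k$. Hence (4) gives $\|h\|_\star\le4\|h\|_1/\sqrt k+\tau\|\Phi_0h\|$, and (5) finishes the proof. ■

By [11, Theorem 6.13 and its proof], $\delta=\delta_{2k}<4/\sqrt{41}$ implies (4) with

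$$\rho=\frac{\delta}{\sqrt{1-\delta^2}-\delta/4},\qquad \tau=\frac{\sqrt{1+\delta}}{\sqrt{1-\delta^2}-\delta/4}.$$

In particular, the hypothesis $\delta_{2k}<\sqrt2-1$ of [3] gives $\tau/(1-\rho)\le3.1$, so we may take $L=50$.

**Case II: $x_0$ is not known.** The dictionary $\Phi(x)$ at an estimate $x$ may be far from $\Phi_0$, and may even vanish. We therefore control the corrected matrix $A(q)$ instead. Spectral constraints serve a related purpose in robust statistics, where they are used to filter corrupted rows [9], [12].

*Definition 2:* A known matrix $R$ is a *$\kappa$-envelope* of $A_0$ if $\|A_0u\|\le\|Ru\|\le\kappa\|A_0u\|$ for all $u$. The admissible corrections are

$$Q=\{q:\ A(q)^TA(q)\preceq R^TR\}.$$

By Schur complements, $Q$ is defined by a linear matrix inequality. It contains $p$, and

$$\|A(q)d\|\le\kappa\|A_0d\|\qquad(q\in Q). \tag{6}$$

If $\|A_0\|$ is known within a factor of two, a multiple of the identity is an envelope with $\kappa=2\,\mathrm{cond}(A_0)$. If $\|(A-A_0)A_0^\dagger\|\le1/2$, then $R=2A$ is a $3$-envelope, whatever the conditioning. In Section IV an explicit $3$-envelope works for perturbations of every size.

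*Theorem 2.2: (Stable Recovery for Every $\nu$)* Let $w=0$, let $p$ be $k$-sparse, and let $\delta_{2k}<\sqrt2-1$. Take $x=A^\dagger y$ and $\eta\ge\|A_0d\|$. Every solution of

$$\min_{q\in Q}\|q\|_1\quad\text{s.t.}\quad\|r(x,q)\|\le\eta$$

satisfies $\|q-p\|\le50(1+\kappa)\eta$. Moreover, put

$$\nu=\frac{\max_i\|A_id\|}{\min_j\|A_jx_0-y_j\|}.$$

If $\nu\le1/(10\sqrt k)$, then $\|q-p\|\le400\eta$, with or without the constraint $q\in Q$.

*Proof:* The vector $p$ is feasible, so $D\le0$. By (2), $\Phi_0h=A(q)d-r(x,q)$. Thus (6) gives $\|\Phi_0h\|\le(1+\kappa)\eta$, and (3) proves the first claim.

For the second claim, (5) gives $\|h\|_1\le6.2\sqrt k\|\Phi_0h\|$. The columns of $\Phi_0$ have norm at most $1.2$, and $A(q)d=A_0d-\sum_ih_iA_id$. Therefore

$$\|\Phi_0h\|\le2\eta+1.2\nu\|h\|_1\le2\eta+\tfrac34\|\Phi_0h\|.$$

So $\|\Phi_0h\|\le8\eta$, and (3) applies again. ■

*Remark 1:* The hypothesis of [3, Theorem 2.4] is $\delta_{2k}<\sqrt2/(1+2k\nu)^2-1$. It forces $\delta_{2k}<\sqrt2-1$ and $\nu<1/(10k)$. The radius $\epsilon$ used there is an admissible $\eta$, because

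$$\|A_0d\|\le\|Ad\|+\nu\sqrt{1+\delta_k}\,\|p\|_1\le\|Ad\|+k\nu\sqrt{\tfrac{1+\delta_k}{1-\delta_k}}\,\|\Phi_0p\|=\epsilon.$$

Theorem 2.2 thus contains that result, up to the value of the constant.

*Remark 2:* Exact recovery needs a further hypothesis. Take $A_i=0$ and $y_i=e_i$, and suppose that $A_0u=e_1$ for some $u$. Then $\delta_{2k}=\nu=0$, but the pairs $(x_0,e_1)$ and $(x_0+u,0)$ produce the same data. The next definition measures this overlap between perturbations and the range of $A_0$.

*Definition 3:* Let $X_*=\{x:\max_i\|A_ix-y_i\|\le\sqrt3\}$, and let $X\subseteq X_*$ be a known closed convex set containing $x_0$. Let $P$ be the orthogonal projector onto the range of $A_0$. The *range coherence* $\theta$ is the least number such that

$$\|P\Phi(x)h\|\le\theta\big(\|\Phi(x)h\|^2+\|h\|^2\big)^{1/2}$$

for all $x\in X$ and all $k$-sparse $h$.

One may take $X=X_*$ whenever $\delta_{2k}<1$. Note that $\theta$ does not depend on $p$. We extend its defining inequality to all vectors by Maurey's sampling argument, in the manner of [13].

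*Lemma 2.3:* For all $x\in X$ and $h\in\mathbb R^N$,

$$\|P\Phi(x)h\|\le\theta\big(\|\Phi(x)h\|+\|h\|_\star\big). \tag{7}$$

*Proof:* Let $h\ne0$. Let $\tilde h$ be the average of $k$ independent vectors, each equal to $\|h\|_1\mathrm{sign}(h_i)e_i$ with probability $|h_i|/\|h\|_1$. Then $\tilde h$ is $k$-sparse and has mean $h$. The matrix $V$ obtained by stacking $\Phi(x)$ on the identity has columns of norm at most $2$. Hence $\mathbb E\|V\tilde h\|^2\le\|Vh\|^2+4\|h\|_1^2/k$. Jensen's inequality gives

$$\|P\Phi(x)h\|\le\mathbb E\|P\Phi(x)\tilde h\|\le\theta\big(\mathbb E\|V\tilde h\|^2\big)^{1/2},$$

which implies (7). ■

## III. PROPOSED ESTIMATOR FOR EXACT RECOVERY

### III-A. Constrained Alternating Minimizations

We use the square-root Lasso penalty [14] and minimize

$$F(x,q)=\|r(x,q)\|+\frac{\lambda}{\sqrt k}\|q\|_1,\qquad\lambda=\frac1{100L\kappa^3},$$

over $X\times Q$. The alternating scheme follows [3], with the two constraint sets added.

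> **Algorithm 1.** Choose any $x^0\in X$. For $t=0,1,2,\dots$
>
> $\quad q^t\leftarrow\arg\min_{q\in Q}F(x^t,q)$
>
> $\quad x^{t+1}\leftarrow\arg\min_{x\in X}F(x,q^t)$

The first step is a semidefinite program. For the sets $X$ used below, the second is a second-order cone program. Each step may return any feasible point whose value is within $\xi\ge0$ of the minimum.

### III-B. Global Convergence of the Proposed Estimator

*Theorem 3.1: (Exact Recovery)* Let $\Phi_0$ be $L$-stable, let $R$ be a $\kappa$-envelope, and assume

$$\theta\le\frac1{400L^2\kappa^3}. \tag{8}$$

Put

$$\gamma=1-\frac1{11\kappa^2},\qquad\zeta=\sigma+\frac{2\|w\|+\xi}{\lambda},\qquad E_t=\max\big\{\gamma^t\|A_0(x^0-x_0)\|,\ \zeta\big\}.$$

Then for every $p$, every $w$, every $x^0\in X$ and every $t\ge0$,

$$\|A_0(x^t-x_0)\|\le2E_t,\qquad\|q^t-p\|\le15L\kappa E_t. \tag{9}$$

In particular, if $p$ is $k$-sparse, $w=0$ and $\xi=0$, then $(x^t,q^t,A(q^t))$ converges geometrically to $(x_0,p,A_0)$.

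*Proof:* Fix $t$, and write $x=x^t$, $q=q^t$, $r=r(x,q)$ and $\varepsilon=2\|w\|+\xi$. Set

$$v=A_0d,\quad z=\Phi(x)h,\quad z_0=\Phi_0h,\quad a=\|v\|,\quad s=\|v-z\|,\quad H=\|h\|_\star.$$

We track $\Delta=\|r\|+\lambda D$, which differs from $F(x,q)$ by a constant. Note that $\varepsilon\le\lambda\zeta$, $|D|\le H/2$ and $\theta\le\lambda/(4L)$.

*Step 1: The error in $q$ is controlled by the error in $x$.* Since $p\in Q$, we have $F(x,q)\le F(x,p)+\xi$. By (2),

$$\Delta\le a+\varepsilon,\qquad s+\lambda D\le a+\varepsilon. \tag{10}$$

Since $Pv=v$, Lemma 2.3 at $x$ and at $x_0$ gives

$$|\langle v,z\rangle|\le\theta a(\|z\|+H),\qquad|\langle v,z_0\rangle|\le\theta a(\|z_0\|+H). \tag{11}$$

From $as\ge\langle v,v-z\rangle$ and $\|z\|\le a+s$ we get $s\ge a-\theta(a+s+H)$. This also holds if $a=0$. With (10), it yields

$$LD_+\le L\varepsilon/\lambda+(a+s+H)/4.$$

By (2) and (6), $\|z_0\|\le\kappa a+s$. Substituting the last two bounds in (3),

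$$\tfrac34H\le L(\zeta+\kappa a)+\tfrac14a+(L+\tfrac14)s.$$

By (10), $s\le a+\lambda\zeta+\lambda H/2$. Since $(L+\frac14)\lambda\le\frac12$, we obtain $H/2\le(L+1)\zeta+(2L+\frac12)\kappa a$. Therefore

$$H\le5L(\kappa a+\zeta). \tag{12}$$

*Step 2: If $a>\zeta$, the residual is close to $v$.* Let $\mu=L\kappa\lambda=1/(100\kappa^2)$. By (12) and (10),

$$H\le10L\kappa a,\qquad\varepsilon\le\lambda a\le\mu a,\qquad\lambda|D|\le5\mu a,\qquad s\le(1+6\mu)a.$$

Hence $\|z\|$ and $\|z_0\|$ are at most $3\kappa a$. Both inner products in (11) are then bounded by $13\theta L\kappa a^2\le\mu a^2$. It follows that $s\ge(1-\mu)a$ and

$$\|z\|^2=s^2-a^2+2\langle v,z\rangle\le(14\mu+36\mu^2)a^2\le16\mu a^2.$$

Using $\mu\le0.01$ and $|\,\|r\|-s|\le\|w\|\le\mu a$, we conclude that

$$\|z\|\le0.4a/\kappa,\qquad\|r\|\le1.07a,\qquad0.93a\le\Delta\le1.01a. \tag{13}$$

*Step 3: If $a>\zeta$, then $\Delta$ contracts.* Let $u=A(q)d=v-z+z_0$. By (6), $\|u\|\le\kappa a$. Step 2 gives

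$$\langle r,u\rangle=\langle v,u\rangle-\langle z+w,u\rangle\ge(1-2\mu)a^2-(0.4+\lambda\kappa)a^2\ge a^2/2.$$

The point $x'=x-d/(2\kappa^2)$ lies between $x$ and $x_0$, so it belongs to $X$. It satisfies

$$\|r(x',q)\|^2=\Big\|r-\frac{u}{2\kappa^2}\Big\|^2\le\|r\|^2-\frac{a^2}{4\kappa^2}.$$

Since $\|r\|\le1.07a$, this gives $F(x',q)\le F(x,q)-a/(9\kappa^2)$. The next two minimizations lose at most $2\xi\le2\lambda a\le a/(800\kappa^2)$. Restoring the index $t$ and using (13),

$$\Delta_{t+1}\le\Delta_t-\frac{a_t}{10\kappa^2}\le\gamma\Delta_t.$$

*Step 4: Induction.* If instead $a_t\le\zeta$, then (10) gives

$$\Delta_{t+1}\le\Delta_t+2\xi\le\zeta+3\varepsilon\le1.01\zeta.$$

Also $\Delta_0\le a_0+\lambda\zeta\le1.01E_0$. The two cases together show that $\Delta_t\le1.01E_t$ for all $t$. Either $a_t\le\zeta$, or $a_t\le\Delta_t/0.93$ by (13). Thus $a_t\le2E_t$, and (12) gives the second bound in (9). ■

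*Remark 3:* Reducing the error bound by a factor $\epsilon$, down to the level $\zeta$, takes $O(\kappa^2\log(1/\epsilon))$ convex programs of polynomial size. The magnitude of a $k$-sparse $p$ enters neither the hypotheses nor (9). The algorithm does not use $\|p\|_1$ or the noise level.

*Remark 4:* The constraint $Q$ cannot be dropped. Let $n=N=k=1$, and let $A_0$ and $-A_1$ be unit vectors with a small inner product $\vartheta>0$. Take $y_1=w=0$, $x_0=1$ and $p=1/\vartheta$. Then $\delta_{2k}=0$ and $\theta\le\vartheta$, but $A^Ty=0$ and $\Phi(0)=0$. Without $Q$, the iteration started at the Least Squares solution stays at $(0,0)$. With $R=1$, Theorem 3.1 gives exact recovery.

## IV. APPLICATIONS

We now verify the hypotheses on $R$ and $\theta$ with $\kappa=3$. Below, $C$ and $c$ denote positive constants that may change from line to line. The standard probabilistic inequalities we name can be found in [15].

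### IV-A. Probability of Exact Recovery for Arbitrary Structures

*Theorem 4.1: (Random Coefficient Matrix)* Fix any structure $(A_i,y_i)_{i\le N}$ and any $L\ge16$. Let $A_0=G\Sigma^{1/2}$, where $\Sigma\succ0$ and the rows of $G$ are independent, centered, isotropic and sub-Gaussian. Suppose that

$$m\ge CL^4\big(n+k\log(eN/k)\big). \tag{14}$$

With probability at least $1-4e^{-cm/L^4}$, the matrix $R=\frac32\sqrt m\,\Sigma^{1/2}$ is a $3$-envelope and (8) holds for $X=X_*$. The constants depend only on a bound for the sub-Gaussian norms of the rows.

On this event with $L=50$, Algorithm 1 recovers from noiseless data every pair $(x_0,p)$ such that $p$ is $k$-sparse and $\Phi(x_0)$ has $\delta_{2k}<\sqrt2-1$.

*Proof:* Let $\mathcal W$ be the set of unit vectors of the form $\Phi(x)h$, with $x\in\mathbb R^n$ and $h$ $k$-sparse. We bound its packing numbers by Dudley's random separation argument [16]. Related bounds for polynomial images appear in [17]. We use Warren's theorem [18]: if $T\ge\ell$, then $T$ real polynomials of degree at most two in $\ell$ variables take at most $(8eT/\ell)^\ell$ sign patterns in $\{\pm1\}^T$.

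Let $z_1,\dots,z_J\in\mathcal W$ have pairwise distances at least $\epsilon\in(0,1]$. Put $\ell=n+k$ and suppose that $\log J>\ell$. Draw $T=\lceil2\pi\epsilon^{-1}\log J\rceil$ independent standard Gaussian vectors $g_j$. Note that $\ell\le T\le8\epsilon^{-1}\log J$.

Each hyperplane $g_j^\perp$ separates a given pair with probability at least $\epsilon/\pi$. Since $\binom J2e^{-\epsilon T/\pi}<1$, some choice of the $g_j$ gives the $J$ points distinct sign patterns with no zero entry. On each support of $h$, the functions $\langle g_j,\Phi(x)h\rangle$ are polynomials of degree at most two in $\ell$ variables. Hence

$$J\le\binom Nk\Big(\frac{64e}{\epsilon}\cdot\frac{\log J}{\ell}\Big)^\ell.$$

Taking logarithms and using $\log u\le u/2$ with $u=(\log J)/\ell$,

$$\log J\le2k\log(eN/k)+2(n+k)\log(64e/\epsilon). \tag{15}$$

This also holds when $\log J\le\ell$.

The process $\langle z,Gu\rangle$, indexed by $z\in\mathcal W$ and unit vectors $u$, has increments of sub-Gaussian norm at most $C(\|z-z'\|+\|u-u'\|)$. Dudley's entropy bound [15, Theorem 8.1.6] and (15) give, with probability at least $1-2e^{-t^2}$,

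$$\sup_{z\in\mathcal W}\|G^Tz\|\le C\Big(\sqrt{n+k\log(eN/k)}+t\Big).$$

For $m\ge Cn$, all singular values of $G$ lie in $[\frac12\sqrt m,\frac32\sqrt m]$ with probability at least $1-2e^{-cm}$ [15, Theorem 4.6.1]. This proves the envelope claim and gives $\|Pz\|\le2\|G^Tz\|/\sqrt m$. Taking $t=c\sqrt m/L^2$ proves (8). The event does not depend on $(x_0,p)$, so the last claim follows from Lemma 2.1 and Theorem 3.1. ■

*Remark 5:* For fixed $L$, the order in (14) is optimal under this hypothesis. Full column rank requires $m\ge n$, and $\delta_{2k}<\sqrt2-1$ itself requires $m\ge ck\log(eN/k)$ [11, Chapter 10]. Nothing is assumed about the norms or ranks of the $A_i$, or about $\Phi(x)$ for $x\ne x_0$.

By comparison, suppose that all $y_i=0$ and $\sum_iA_ip_i$ has full column rank. Scaling $p$ up sends $A^\dagger y$ to zero and $\nu$ to a limit of at least one, so the hypothesis of [3, Theorem 2.4] fails.

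### IV-B. Identification of Channels from Corrupted Inputs

Let $T(g)$ have entries $g_{t-l}$, for $0\le t<m$ and $0\le l<n$. We take $A_0=T(g)$ with independent standard Gaussian $g_j$, so that $x_0$ is a channel driven by the input $g$. The structure is any family of distinct elements, each either an input error $(T(e_j),0)$ or an output error $(0,e_t)$.

Let $M$ be the least multiple of $2n$ that is at least $m+n$, and let $\hat x$ be the unnormalized $M$-point discrete Fourier transform of $x$. For $K\ge1$, put

$$X_K=\{x\in X_*:\ \|\hat x\|_\infty\le K\}.$$

*Theorem 4.2: (Toeplitz Systems)* Let $k\le m$ and

$$m\ge CL^4K^2\big(n\log^2(2n)+k\log(em/k)\big). \tag{16}$$

With probability at least $1-3\exp(-cm/(L^4K^2n))$, the matrix $R=\frac32\sqrt m\,I$ is a $3$-envelope and (8) holds for $X=X_K$. On this event, (9) holds for all $p,w$ and all $x_0\in X_K$ for which $\Phi(x_0)$ is $L$-stable.

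The proof needs a uniform bound for filtered Gaussian sequences. Write $\|z\|_{[s]}$ for the Euclidean norm of the $s$ largest entries of $z$ in modulus. Such norms of random convolutions are also studied in [19]. Here it is essential that the term in $s$ carries no additional logarithm.

*Lemma 4.3:* Let $M$ be any multiple of an integer $B\ge2$, let $1\le s\le M$, and let $g$ be standard Gaussian on $\mathbb Z_M$. Let $Y_s$ be the supremum of $\|g*v\|_{[s]}$ over real unit vectors $v$ supported on $B$ consecutive indices. With probability at least $1-e^{-u}$,

$$Y_s\le C\Big(\sqrt{s\log(eM/s)}+\sqrt B\log B\Big)+\sqrt{2Bu}. \tag{17}$$

*Proof:* Since $\|v\|_1\le\sqrt B$, the function $Y_s$ is $\sqrt B$-Lipschitz in $g$. By Gaussian concentration, it suffices to bound $\mathbb EY_s$. By shift invariance, we may take $v$ supported on $[0,B)$.

*Step 1: Reduction to independent frequency bands.* Adding an independent standard Gaussian imaginary part to $g$ can only increase $Y_s$. We may thus write

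$$g_t=\sqrt{2/M}\sum_{\omega=0}^{M-1}\eta_\omega e^{2\pi\mathrm i\omega t/M},$$

where the $\eta_\omega$ are independent circular complex Gaussians with $\mathbb E|\eta_\omega|^2=1$. Put $b=M/B$ and $\omega=jb+f$, with $0\le j<B$ and $0\le f<b$. Expanding an exponential gives

$$\hat v(jb+f)=\sqrt B\sum_{l\ge0}\frac{(-2\pi\mathrm i)^l}{l!}\Big(\frac fb\Big)^lc_{l,j},\qquad c_{l,j}=\frac1{\sqrt B}\sum_{t=0}^{B-1}v_t\Big(\frac tB\Big)^le^{-2\pi\mathrm ijt/B}.$$

By Parseval's identity, $\sum_j|c_{l,j}|^2\le1$ for each $l$. Define

$$Z_j(t)=\frac1{\sqrt b}\sum_{f=0}^{b-1}\eta_{jb+f}\,e^{2\pi\mathrm i(jb+f)t/M},\qquad U=\sup_{c\in\mathbb C^B,\ \|c\|\le1}\Big\|\sum_jc_jZ_j\Big\|_{[s]}.$$

The quantity $U$ is a seminorm of $\eta$. By the contraction principle, multiplying the $\eta_{jb+f}$ by $(f/b)^l\in[0,1]$ does not increase its mean. Summing over $l$ gives $\mathbb EY_s\le\sqrt2e^{2\pi}\,\mathbb EU$.

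The $Z_j$ are independent, and each of their coordinates is a circular complex Gaussian of variance one. Moreover,

$$\Big\|\sum_jc_jZ_j\Big\|\le\sqrt B\,\|c\|_\infty\|\eta\|. \tag{18}$$

*Step 2: Discretization.* Let $\mathcal N$ consist of the vectors in the unit ball of $\mathbb C^B$ whose real and imaginary parts are multiples of $1/(3\sqrt B)$. Rounding toward zero shows that $\mathcal N$ is a $\frac12$-net. So $U$ is at most twice the maximum over $\mathcal N$.

Sort the entries of $c\in\mathcal N$ by decreasing modulus, breaking ties by index. For $1\le i\le J=\lfloor\log_2B\rfloor+1$, let $c^i$ keep the entries with ranks in $[2^{i-1},2^i)$. Each entry has $B$ possible positions and at most $49B$ possible values. Hence $(c^1,\dots,c^i)$ has at most $(49B^2)^{2^i}$ possible values. For $i\ge2$ we have $2^{i/2}\|c^i\|_\infty\le2\|c^{i-1}\|$, so

$$\sum_{i=1}^J2^{i/2}\|c^i\|_\infty\le4\sqrt J. \tag{19}$$

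*Step 3: Adding one group at a time.* Let

$$W_i=\sum_j(c^1+\dots+c^i)_jZ_j,\qquad\phi_i^2=1-\|c^1+\dots+c^i\|^2,\qquad\alpha=\sqrt{\log(M/s)},$$

with $W_0=0$ and $\phi_0=1$. For an independent circular complex Gaussian $\chi$ of variance one, put

$$\Psi_i=\Big(\sum_t\mathbb E_\chi\big(|W_i(t)+\phi_i\chi|-\alpha\big)_+^2\Big)^{1/2}.$$

Since $|\chi|^2$ is exponential, $\Psi_0^2\le M\,\mathbb E(|\chi|^2-\alpha^2)_+=s$.

Each coordinate of $W_i-W_{i-1}$ is circular Gaussian with variance $\phi_{i-1}^2-\phi_i^2$, and is independent of $W_{i-1}$. Thus $\mathbb E[\Psi_i^2\mid W_{i-1}]=\Psi_{i-1}^2$, and $\mathbb E[\Psi_i\mid W_{i-1}]\le\Psi_{i-1}$. Also, $\Psi_i$ is $1$-Lipschitz in $W_i$. By (18) and Gaussian concentration, conditionally on $W_{i-1}$,

$$\Psi_i\le\Psi_{i-1}+\sqrt{Bu_i}\,\|c^i\|_\infty$$

fails with probability at most $e^{-u_i}$. This event depends on $c$ only through $(c^1,\dots,c^i)$.

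Take $u_i=2^i(\log(49B^2)+u)$ with $u\ge1$. The total failure probability, over all $i$ and all $c\in\mathcal N$, is at most $\sum_{i\ge1}e^{-2^iu}\le e^{-u}$. Outside that event, (19) gives

$$\Psi_J\le\sqrt s+4\sqrt{BJ\big(\log(49B^2)+u\big)}.$$

Jensen's inequality gives $\|(|W_J|-\alpha)_+\|\le\Psi_J$, so $\|W_J\|_{[s]}\le\alpha\sqrt s+\Psi_J$. Integrating the tail yields $\mathbb EU\le C(\sqrt{s\log(eM/s)}+\sqrt B\log B)$. ■

*Proof of Theorem 4.2:* Extend $g$ to a standard Gaussian vector on $\mathbb Z_M$. Then $A_0v$ is the restriction of $g*v$ to $\Omega=[0,m)$. Let $\beta$ be the norm of the map $v\mapsto(g*v)_{\Omega^c}$ on $\mathbb R^n$. This map is a Gaussian Toeplitz matrix with at most $3n$ rows, so it is distributed as a submatrix of a Gaussian convolution on $\mathbb Z_{4n}$.

Apply Lemma 4.3 with $B=2n$, once on $\mathbb Z_M$ with $s=k$ and once on $\mathbb Z_{4n}$ with $s=4n$. By (16), $M\le m+3n\le1.8m$. With probability at least $1-2e^{-u}$,

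$$Y_k+\beta\le C\Big(\sqrt{k\log(em/k)}+\sqrt n\log(2n)+\sqrt{nu}\Big). \tag{20}$$

We take $u=cm/(L^4K^2n)$.

*The envelope.* For $v\in\mathbb R^n$,

$$\|g*v\|^2=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_lv_le^{\mathrm il\omega}\Big|^2\psi(\omega)\,d\omega,\qquad\psi(\omega)=\sum_{|l|<n}\cos(l\omega)\sum_tg_tg_{t+l}.$$

For fixed $\omega$, $\psi(\omega)$ is a quadratic form in $g$. Its matrix has trace $M$, norm at most $2n$, and squared Frobenius norm at most $2nM$. By the Hanson–Wright inequality, $|\psi-M|\le M/8$ at $7n$ equally spaced points, except with probability $14ne^{-cM/n}$. By (16), this probability is at most $e^{-u}$ for suitable constants.

Bernstein's derivative inequality for trigonometric polynomials then gives $|\psi-M|\le M/4$ everywhere. By (16) and (20), $\beta^2\le m/2$. Hence

$$\tfrac14m\|v\|^2\le\|A_0v\|^2\le\tfrac94m\|v\|^2,$$

which is the envelope claim.

*The coherence.* Split a $k$-sparse $h$ into its input part $h'$ and its output part $h''$. Let $x\in X_K$ and $\check x_t=x_{-t}$. Since $\Phi(x)h=(h'*x)_\Omega-h''$,

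$$\langle A_0v,\Phi(x)h\rangle=\langle g*v*\check x,h'\rangle-\langle(g*v)_{\Omega^c},(h'*x)_{\Omega^c}\rangle-\langle g*v,h''\rangle.$$

The filter $v*\check x$ is supported on $2n-1$ consecutive indices and has norm at most $K\|v\|$. Also $\|h'*x\|\le K\|h\|$. The three terms are therefore bounded by $\|v\|\|h\|$ times $KY_k$, $K\beta$ and $Y_k$, respectively. Thus $\theta\le2K(2Y_k+\beta)/\sqrt m$, and (8) follows from (16) and (20). ■

*Corollary 4.4: (A Constant Fraction of Errors)* Let the structure consist of the full diagonals $(T(e_j),0)$, $0\le j\le m-n$, and fix $0<\alpha\le1\le K$. There are constants $C',c'>0$, depending only on $\alpha$ and $K$, with the following property. If $m\ge C'n\log^2(2n)$ and $k\le c'm$, then with probability at least $1-3e^{-c'm/n}$, Algorithm 1 recovers from noiseless data every $k$-sparse $p$ and every unit vector $x_0$ with $\alpha\le|\hat x_0|\le K$.

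*Proof:* Here $\Phi_0h=h*x_0$ without truncation. So $x_0\in X_K$ and $\|\Phi_0h\|\ge\alpha\|h\|$. Lemma 2.1 applies with $\rho=0$ and $\tau=1/\alpha$, giving $L=16/\alpha$. Condition (16) holds for small $c'$ and large $C'$. ■

*Remark 6:* Already $\lceil m/n\rceil$ input errors can corrupt every row of $A_0$. Guarantees that need most rows to be clean therefore cover only $k=O(m/n)$ in the worst case, whereas Corollary 4.4 allows $k$ proportional to $m$.

## V. CONCLUSION

We proved that sparse structured perturbations of any magnitude can be recovered exactly without knowing the solution of the linear system. Beyond the hypothesis used for a known solution, the method needs an envelope of the true matrix and a small range coherence. Both are available with high probability for random matrices of known covariance, for every fixed structure and with an optimal order of equations. They are also available for Gaussian Toeplitz systems, where a constant fraction of the input may be corrupted. We have not optimized the numerical constants, and we do not know whether the power of $\kappa$ in (8) can be reduced.
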